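# Phase of Static Nonlinearities: Asymptotically Sharp Bounds in the Odd Monotone Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhao, Chen, Khong and Qiu defined the phase of a nonlinear system through the Hilbert transform. For a scalar static nonlinearity in the sector $[a,b]$, $0<a<b$, they bounded the tangent of the phase by $(R-1)/(2\sqrt R)$, where $R=b/a$. We determine how far this bound can be improved for odd and for monotone nonlinearities. Neither property alone permits any improvement. With both, the worst-case tangent drops to $\frac2\pi\log R-\frac1\pi\log\log R+O(1)$ as $R\to\infty$, and the logarithmic quantizer is extremal up to the bounded term. For odd nonlinearities with slopes in $[a,b]$, the worst case is $\frac2\pi\log R-\frac4\pi\log\log R+O(1)$. Consequently, when the other system in a well-posed loop is semi-sectorial and lags by at most $\pi/2+\gamma$, the small phase theorem admits odd monotone nonlinearities with a sector ratio exponential, rather than quadratic, in $1/\gamma$.

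**Index Terms.** Nonlinear system phase, static nonlinearity, logarithmic quantizer, Hilbert transform, small phase theorem.

## I. Introduction

In describing function analysis, a memoryless nonlinearity has no phase shift. General inputs give a different picture. The phase introduced in [1] compares the reactive energy $\langle u,\boldsymbol Hy\rangle$ of an input-output pair with its real energy $\langle u,y\rangle$, where $\boldsymbol H$ is the Hilbert transform. A memoryless nonlinearity can produce reactive energy. In the small phase theorem of [1], the resulting phase is deducted from what the rest of the loop may use, so its size matters.

For the sector $[a,b]$, Proposition 1 of [1] bounds the phase by $\arcsin\frac{b-a}{b+a}$, the largest angle of a point in the disk with diameter $[a,b]$. The example given there is the logarithmic quantizer of [2]. The same angle bounds the singular angle [3], and the same disk bounds scaled graphs [4], [5]. For the incremental scaled graph, the disk is known to be exact for certain characteristics with a corner [4]. The signed scaled graph of [6] takes the sign of its angle from the Hilbert transform, but its magnitude is again the singular angle. We know of no smaller bound on the phase of [1] for the classes studied here, and of no matching lower bound.

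The purpose of this paper is to find the true size of that phase. With $R=b/a$, the results for scalar time-invariant nonlinearities are as follows, where $O(1)$ refers to $R\to\infty$.

| Nonlinearities | Supremum of the tangent of the phase |
|---|---|
| odd, in the sector $[a,b]$ | $(R-1)/(2\sqrt R)$, the bound of [1] |
| slopes in $[a,b]$, not necessarily odd | $(R-1)/(2\sqrt R)$ |
| odd, monotone, in the sector $[a,b]$ | $\frac2\pi\log R-\frac1\pi\log\log R+O(1)$ |
| odd, slopes in $[a,b]$ | $\frac2\pi\log R-\frac4\pi\log\log R+O(1)$ |

The third row is the main result, and the logarithmic quantizer realizes it. The phase of a coarse quantizer therefore stays at a distance of order $1/\log R$ from $\pi/2$, whereas [1] guarantees a distance of order $R^{-1/2}$.

Two classical tools enter the upper bounds. The rearrangement inequality of O'Neil and Weiss [7] leads to the leading term and to the last row. The second term in the third row requires a cancellation between different levels of the nonlinearity. We obtain it from line integrals of a Nevanlinna counting function, a device used for conjugate functions by Essén, Shea and Stanton [8].

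Section II fixes notation and formulates the problem. Section III states the phase bounds, and Section IV applies them to feedback loops. Section V compares them with related notions, and Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries and Motivations

### A. Signals and the Phase

Let $\mathcal L_2$ be the space of real scalar square-integrable signals on $\mathbb R$, and $\mathcal L_2[0,\infty)$ the subspace of signals vanishing for $t<0$. Logarithms are natural, $x_+=\max(x,0)$, and $|E|$ is the measure of a set $E$. All implied constants are absolute.

The Hilbert transform
$$(\boldsymbol Hu)(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{u(s)}{t-s}\,ds$$
is a skew-adjoint isometry of $\mathcal L_2$. It commutes with shifts and positive dilations, and anticommutes with time reversal. Also, $\boldsymbol H1_{(p,q)}(t)=\frac1\pi\log\left|\frac{t-p}{t-q}\right|$.

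Following [1], a causal stable system $\boldsymbol P$ is *semi-sectorial* if the numbers
$$\langle u,\boldsymbol Pu\rangle+j\langle u,\boldsymbol H\boldsymbol Pu\rangle,\qquad u\in\mathcal L_2[0,\infty),$$
lie in a closed half-plane bounded by a line through the origin. Its *phase* $\Phi(\boldsymbol P)=[\underline\phi(\boldsymbol P),\overline\phi(\boldsymbol P)]$ is the smallest closed interval containing the arguments of the nonzero ones.

### B. Static Nonlinearities

Let $0<a<b$. Let $h:\mathbb R\to\mathbb R$ be a Borel function with $h(0)=0$ and $a\le h(x)/x\le b$ for $x\neq0$, and let $(\boldsymbol Nu)(t)=h(u(t))$. Define
$$T(h)=\sup_{0\ne u\in\mathcal L_2}\frac{|\langle u,\boldsymbol Hh(u)\rangle|}{\langle u,h(u)\rangle}.\tag{1}$$
Truncating and shifting $u$ shows that inputs in $\mathcal L_2[0,\infty)$ give the same supremum. Time reversal changes the sign of the reactive energy. Hence
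$$\Phi(\boldsymbol N)=[-\arctan T(h),\ \arctan T(h)].$$
Positive scalings of the input or output leave $T(h)$ unchanged. Throughout, $R=b/a$ and $L=\log R$. In this notation, [1, Proposition 1] reads
$$T(h)\le\tau(R):=\frac{R-1}{2\sqrt R}.\tag{2}$$

Let $\mathcal M$ be the class of odd nondecreasing $h$ in the sector $[a,b]$. Let $\mathcal S\subset\mathcal M$ consist of the odd $h$ whose difference quotients all lie in $[a,b]$. The suprema of $T(h)$ over these classes depend only on $R$. We denote them by $T_{\mathcal M}(R)$ and $T_{\mathcal S}(R)$.

## III. The Phases of Static Nonlinearities

### A. Oddness or Monotonicity Alone

We first show that an improvement of (2) needs both properties.

**Proposition 1.** *The function $h_0(x)=\max(ax,bx)$ satisfies $T(h_0)=\tau(R)$. The supremum of $T(h)$ over continuous odd $h$ in the sector $[a,b]$ also equals $\tau(R)$.*

### B. An Inequality Between Real and Reactive Energy

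Call $u,y\in\mathcal L_2$ *aligned* if $uy\ge0$ and, for all $\alpha,\beta>0$, one of the sets $\{|u|>\alpha\}$ and $\{|y|>\beta\}$ contains the other. Two $\mathcal L_2$ signals that are odd nondecreasing functions of a common signal are aligned.

**Theorem 1.** *For aligned $u,y$ and every $\kappa\ge0$,*
$$|\langle u,\boldsymbol Hy\rangle|\le\kappa\langle u,y\rangle+\frac{8\sqrt2}{\pi}e^{-\pi\kappa/4}\|u\|_2\|y\|_2.\tag{3}$$
*In particular, if $u,y\neq0$ and $\cos\theta=\langle u,y\rangle/(\|u\|_2\|y\|_2)$, then*
$$\frac{|\langle u,\boldsymbol Hy\rangle|}{\langle u,y\rangle}\le\frac4\pi\log\frac{2\sqrt2\,e}{\cos\theta}.\tag{4}$$
*For each $\theta\in(0,\pi/2)$, some aligned pair makes the left side at least $\frac4\pi\log(1/\cos\theta)$.*

The sector condition gives $(a+b)\langle u,y\rangle\ge ab\|u\|_2^2+\|y\|_2^2$ for $y=h(u)$, so $\cos\theta\ge2\sqrt R/(R+1)$. Thus (4) implies
$$T_{\mathcal M}(R)\le\frac2\pi\log\frac{2e^2(R+1)^2}{R}.\tag{5}$$
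This is smaller than (2) for all $R\ge100$.

### C. Odd Monotone Nonlinearities

The logarithmic quantizer of density $\rho=1/R$ is, up to input and output scalings, the odd function $q_R$ with
$$q_R(x)=R^{i+1}\quad\text{for }R^i<x\le R^{i+1},\quad i\in\mathbb Z.$$
It lies in the sector $[1,R]$. Put
$$\Lambda(R)=\frac2\pi\log R-\frac1\pi\log(1+\log R).$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $R>1$,*
$$\Lambda(R)-C\le T(q_R)\le T_{\mathcal M}(R)\le\Lambda(R)+38.\tag{6}$$
*Moreover, let $h\in\mathcal M$, $\Psi(x)=\int_0^xh$ and $K=\Lambda(R)+38$. Then*
$$\int\Psi\big((\boldsymbol Hu)(t)/K\big)\,dt\le\int\Psi(u(t))\,dt\qquad\text{for all }u\in\mathcal L_2.\tag{7}$$

Theorem 2 determines the tangent of the phase of the quantizer in [1, Example 1] to within an additive constant. It also shows that no odd monotone nonlinearity in the same sector exceeds this tangent by more than a constant. We have not optimized the number 38, and (5) is the better bound for numerical work.

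### D. Odd Slope-Restricted Nonlinearities

Let $W$ be the Lambert function, so that $W(x)e^{W(x)}=x$ for $x\ge0$. Let $\operatorname{sat}$ be the unit saturation, and let
$$s_R(x)=x+(R-1)\operatorname{sat}(x).$$

**Theorem 3.** *For all $R>1$,*
$$T_{\mathcal S}(R)\le\frac4\pi W\big(2\sqrt2\,\tau(R)\big).\tag{8}$$
*As $R\to\infty$, both sides of (8), and also $T(s_R)$, equal*
$$\frac2\pi\log R-\frac4\pi\log\log R+O(1).$$

The bound (8) is smaller than (2) for all $R\ge9$.

## IV. An Application to Feedback Stability

Consider the negative feedback loop of $\boldsymbol N$ and a causal stable semi-sectorial system $\boldsymbol P$, which may be nonlinear and time-varying. Assume that the loop is well-posed, and remains so when either block is multiplied by a number in $[0,1]$.

Since $\langle u,\boldsymbol Nu\rangle\ge\|\boldsymbol Nu\|_2^2/b$, the system $\boldsymbol N$ is sectorial in the sense of [1]. The small phase theorem [1, Theorem 1] then gives finite-gain stability if
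$$\overline\phi(\boldsymbol P)+\overline\phi(\boldsymbol N)<\pi,\qquad\underline\phi(\boldsymbol P)+\underline\phi(\boldsymbol N)>-\pi.$$
Suppose we know only that
$$\Phi(\boldsymbol P)\subseteq[-\pi/2-\gamma,\ \pi/2-\gamma],\qquad0<\gamma<\pi/2.\tag{9}$$
The condition becomes $T(h)<\cot\gamma$. The *admissible ratio* of a class of nonlinearities is the supremum of those $R$ for which every member satisfies this condition.

**Corollary 1.** *For odd sector-bounded nonlinearities, and for slope-restricted ones that need not be odd, the admissible ratio is $\cot^2(\gamma/2)$. As $\gamma\to0$, the admissible ratios of $\mathcal M$ and $\mathcal S$ are, within constant factors,*
$$\gamma^{-1/2}e^{\pi/(2\gamma)}\qquad\text{and}\qquad\gamma^{-2}e^{\pi/(2\gamma)},$$
*respectively.*

**Example 1.** Let $\gamma=5^\circ$, so that $\cot\gamma\approx11.43$. The bound (2) certifies stability up to $R\approx524$. The bound (5) certifies it for all $h\in\mathcal M$ with $R\le4\times10^6$, and (8) does so for all $h\in\mathcal S$ with $R\le2\times10^9$.

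When $\boldsymbol P$ is linear and time-invariant, Zames–Falb multipliers [9] and the off-axis circle criterion [10] already exploit monotonicity. Corollary 1 is intended for systems known only through (9).

## V. Connections to Existing Notions

### A. The Singular Angle

The singular angle of [3] is the supremum of the angle $\theta$ between input and output. For $q_R$ it equals $\arctan\tau(R)$. Indeed, take an input equal to $1$ for a time $R$ and slightly above $1$ for a unit time. Then $\cos\theta$ approaches its lower bound $2\sqrt R/(R+1)$.

The previously known bounds for the phase and the singular angle coincide. By Theorem 2, the quantities themselves are far apart: for the quantizer, their tangents are of order $\log R$ and $\sqrt R$.

### B. Integral Quadratic Constraints

One might try to derive $T(h)\le\kappa$ from a known integral quadratic constraint (IQC) [11]. Let $\Theta(j\omega)$ be its $2\times2$ Hermitian multiplier, with $\Theta(-j\omega)=\overline{\Theta(j\omega)}$, and put
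$$F_\omega(z)=\begin{bmatrix}1\\z\end{bmatrix}^*\Theta(j\omega)\begin{bmatrix}1\\z\end{bmatrix}.$$
An IQC valid on $\mathcal S$ holds for the linear gains $a$ and $b$. The S-procedure asks that its quadratic form be dominated by $\kappa\langle u,y\rangle-\langle u,\boldsymbol Hy\rangle$. These requirements mean that, for almost all $\omega>0$,
$$F_\omega(a)\ge0,\qquad F_\omega(b)\ge0,\qquad F_\omega(z)\le\kappa\operatorname{Re}z-\operatorname{Im}z\quad(z\in\mathbb C).\tag{10}$$

**Proposition 2.** *If $\Theta$ is continuous at $\omega=0$ and satisfies (10), then $\kappa\ge\tau(R)$.*

Circle, Popov and Zames–Falb multipliers are continuous at zero, including those for odd nonlinearities. No finite combination of them improves (2) in this way.

### C. Sharp Inequalities for the Hilbert Transform

The coefficient $2/\pi$ is the one found by Pichorides [12] in Zygmund's $L\log L$ inequality, which was refined further in [13]. Those results concern specific Young functions. Inequality (7) is uniform over all Young functions with $ax\le\Psi'(x)\le bx$ for $x>0$. Since (7) implies $T(h)\le K$, its constant is optimal for that class up to an additive constant.

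## VI. Conclusion

The phase bound of [1] for scalar static nonlinearities is exact under oddness alone and under monotonicity alone. Under both, the worst-case tangent is logarithmic in the sector ratio. We have determined it up to an additive constant, with and without slope restrictions. The exact values of $T_{\mathcal M}(R)$, $T_{\mathcal S}(R)$ and $T(q_R)$ at a fixed $R$ remain open. In particular, our estimates do not improve (2) when $R$ is close to one.

## Appendix

### Proof of Proposition 1

Let $g(t)=t^{-1/2}1_{(1,e^n)}(t)$ and $\check g(t)=g(-t)$. The input $u=g/\sqrt b-\check g/\sqrt a$ gives $y=h_0(u)=\sqrt b\,g-\sqrt a\,\check g$. Hence $\langle u,y\rangle=2n$, and skew-adjointness gives $\langle u,\boldsymbol Hy\rangle=2\tau(R)\langle g,\boldsymbol H\check g\rangle$.

The function $g$ is the usual near-extremizer of Hilbert's double integral inequality. In logarithmic variables,
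$$\langle g,\boldsymbol H\check g\rangle=\frac1\pi\iint\frac{g(s)g(t)}{s+t}\,ds\,dt=\frac1\pi\int_0^n\!\!\int_0^n\frac{d\xi\,d\eta}{2\cosh\frac{\xi-\eta}2}=n+O(1).$$
Letting $n\to\infty$ and using (2) gives $T(h_0)=\tau(R)$.

Since $h_0$ is Lipschitz, the quotient in (1) is continuous in $u\neq0$. Its supremum is therefore approached by simple functions whose nonzero values have distinct moduli. For such a $u$, choose a continuous $k:[0,\infty)\to[a,b]$ with $k(|x|)=h_0(x)/x$ at each nonzero value $x$ of $u$. Then $h(x)=xk(|x|)$ is continuous, odd and in the sector, and $h(u)=h_0(u)$. ∎

### Proof of Theorem 1

Let $u^\downarrow,y^\downarrow$ be the nonincreasing rearrangements of $|u|,|y|$ on $(0,\infty)$. We use the O'Neil–Weiss inequality [7] in the form
$$|\langle u,\boldsymbol Hy\rangle|\le\frac2\pi\int_0^\infty\!\!\int_0^\infty\frac{u^\downarrow(s)y^\downarrow(t)}{\sqrt{s^2+t^2}}\,ds\,dt.\tag{11}$$

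We recall its derivation. The Stein–Weiss identity [14] states that $|\{|\boldsymbol H1_E|>\lambda\}|=2|E|/\sinh(\pi\lambda)$ when $|E|<\infty$. Thus $(\boldsymbol H1_E)^\downarrow(s)=\frac1\pi\operatorname{arsinh}(2|E|/s)$. For disjoint $E_+,E_-$ of total measure $m$ and any set $B$ of finite measure, concavity gives
$$\int_B|\boldsymbol H(1_{E_+}-1_{E_-})|\le\frac2\pi\int_0^{|B|}\operatorname{arsinh}\frac ms\,ds=\frac2\pi\int_0^{|B|}\!\!\int_0^m\frac{dt\,ds}{\sqrt{s^2+t^2}}.$$
Summing over the level sets of $|u|$ and $|y|$ proves (11) for simple functions. Approximation from below in modulus proves it in general.

The double integral in (11) equals $\int_1^\infty c(\lambda)(1+\lambda^2)^{-1/2}d\lambda$, where
$$c(\lambda)=\int_0^\infty\big[u^\downarrow(s)y^\downarrow(\lambda s)+u^\downarrow(\lambda s)y^\downarrow(s)\big]\,ds.$$
Alignment gives $\int u^\downarrow y^\downarrow=\int|uy|=\langle u,y\rangle$. Integrating
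$$\big(u^\downarrow(s)-u^\downarrow(\lambda s)\big)\big(y^\downarrow(s)-y^\downarrow(\lambda s)\big)\ge0$$
yields $c(\lambda)\le(1+1/\lambda)\langle u,y\rangle$. The Cauchy–Schwarz inequality yields $c(\lambda)\le2\lambda^{-1/2}\|u\|_2\|y\|_2$.

Fix $\mu\ge1$. Use the first bound for $\lambda\le\mu$ and the second for $\lambda>\mu$. Since
$$\int_1^\mu\frac{1+1/\lambda}{\sqrt{1+\lambda^2}}\,d\lambda=\log\frac{\mu(\mu+\sqrt{1+\mu^2})}{1+\sqrt{1+\mu^2}}\le\log(2\mu),$$
we obtain
$$|\langle u,\boldsymbol Hy\rangle|\le\frac2\pi\log(2\mu)\langle u,y\rangle+\frac8{\pi\sqrt\mu}\|u\|_2\|y\|_2.$$
This is (3) for $\kappa\ge\frac2\pi\log2$. For smaller $\kappa$, the coefficient of $\|u\|_2\|y\|_2$ in (3) exceeds one, so (3) follows from the isometry of $\boldsymbol H$. Taking $\kappa=\frac4\pi\log(2\sqrt2/\cos\theta)$ gives (4).

For the last assertion, let $0<r<1$, $\chi=1_{(-r,r)}$ and $\psi(t)=\operatorname{sgn}(t)1_{\{r<|t|<1\}}$. For $|t|<r$,
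$$(\boldsymbol H\psi)(t)=\frac1\pi\log\frac{r^2-t^2}{1-t^2}\le\frac2\pi\log r,$$
and therefore
$$|\langle\chi,\boldsymbol H\psi\rangle|\ge\frac{4r}\pi\log\frac1r.\tag{12}$$
The pair $u=\chi$, $y=\chi+\psi$ is aligned, with $\langle u,y\rangle=2r$ and $\cos\theta=\sqrt r$. Now (12) gives the claim. ∎

### Proof of Theorem 2

Normalize $a=1$ and $b=R$. Both sides of (7) are continuous on $\mathcal L_2$, because $|\Psi(x)-\Psi(x')|\le R(|x|+|x'|)|x-x'|$. In proving (7), we may thus assume that the Fourier transform of $u$ is smooth and compactly supported in $\mathbb R\setminus\{0\}$.

Put $v=\boldsymbol Hu$ and $f=u+jv$. Then $f$ is entire, bounded in the upper half-plane and rapidly decreasing on $\mathbb R$. Also, $f(jY)$ decays exponentially as $Y\to+\infty$.

**Step 1: A counting function.** For $z\ne0$, define
$$V_0(z)=\frac1{2\pi}\int_{\mathbb R}\log\left|1-\frac{f(t)^2}{z^2}\right|dt,\qquad V(z)=V_0(z)+V_0(\bar z).$$
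For fixed $z$, the function $F=1-f^2/z^2$ has finitely many real zeros, and $\log|F|$ is integrable on $\mathbb R$. The Poisson inequality gives
$$Y\log|F(jY)|\le\frac1\pi\int\frac{Y^2}{Y^2+t^2}\log|F(t)|\,dt,$$
with equality if $|z|>\sup_{\mathbb R}|f|$. Letting $Y\to\infty$ shows that $V_0\ge0$ and that $V_0$ has bounded support.

The integrand defining $V_0$ is subharmonic in $z\ne0$ and at most $|f(t)|^2/|z|^2$. Hence $V$ is subharmonic on $\mathbb C\setminus\{0\}$ and bounded outside each neighborhood of zero. It is even in both $\xi=\operatorname{Re}z$ and $\eta=\operatorname{Im}z$.

Define
$$A(s,r)=\int_r^\infty V(s+j\eta)\,d\eta,\qquad I(s)=A(s,0),$$
$$J(r)=\int_0^\infty V(\xi+jr)\,d\xi,\qquad Q(r)=\iint_{|z|>r}\frac{V(z)}{|z|}\,d\xi\,d\eta.$$
For $s>0$ and $c\in\mathbb C$, direct integration gives
$$\int_{\mathbb R}\log\left|1-\frac{c^2}{(s+j\eta)^2}\right|d\eta=\pi\big(|s-\operatorname{Re}c|+|s+\operatorname{Re}c|-2s\big)=2\pi(|\operatorname{Re}c|-s)_+.$$
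For fixed $s$ and bounded $c$, the integral of the absolute value is at most a constant times $|c|^2$. Fubini's theorem, applied on vertical and on horizontal lines, therefore gives for $s,r>0$
$$I(s)=\int(|u|-s)_+\,dt,\qquad J(r)=\int(|v|-r)_+\,dt.\tag{13}$$
In particular, $J$ is nonincreasing and
$$\int_0^\infty Q(r)\,dr=\iint_{\mathbb C}V=4\int_0^\infty I(s)\,ds=2\|u\|_2^2.\tag{14}$$

**Step 2: Two consequences of subharmonicity.** First, for $\eta,r>0$,
$$\int_{\{\xi>0:\ |\xi+j\eta|\ge r\}}V(\xi+j\eta)\,d\xi\le3Q(r/2).\tag{15}$$
To see this, bound $V(z)$ by its mean over the disk $|\zeta-z|<|z|/2$. In that disk, $|\zeta|>r/2$, $|z|>\frac23|\zeta|$ and $|z-\zeta|<|\zeta|$. When we integrate over the part of the horizontal line where $|z|\ge r$, each $V(\zeta)$ receives a weight at most
$$\frac4\pi\cdot\frac9{4|\zeta|^2}\cdot2|\zeta|<\frac6{|\zeta|}.$$
Evenness in $\xi$ gives (15).

Second, let $p<q$, $\ell=q-p$ and $0<r<Y$. Then
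$$\int_Y^{Y+1}\!\!\int_p^qV\,d\xi\,d\eta\le\frac\ell2\big[A(p,r)+A(q,r)\big]+\frac{\ell}{2\sinh(\pi(Y-r)/\ell)}\int_p^qV(\xi+jr)\,d\xi.\tag{16}$$
Indeed, in the half-strip $\Omega=(p,q)\times(r,\infty)$, the function $V$ is at most the Poisson integral of its boundary values. Integrate this inequality over the rectangle $B=(p,q)\times(Y,Y+1)$. The boundary values are then weighted by the inward normal derivative of the Green potential $G$, the bounded solution of $-\Delta G=1_B$ with $G=0$ on $\partial\Omega$.

The maximum principle and the inequality $\pi t(1-t)\le\sin\pi t$ on $[0,1]$ give
$$0\le G\le\frac{(\xi-p)(q-\xi)}2\le\frac{\ell^2}{2\pi}\sin\frac{\pi(\xi-p)}\ell.$$
So the weight on the vertical sides is at most $\ell/2$. For $r<\eta<Y$ the function $G$ is harmonic, and a second comparison gives
$$G\le\frac{\ell^2}{2\pi}\sin\frac{\pi(\xi-p)}\ell\cdot\frac{\sinh(\pi(\eta-r)/\ell)}{\sinh(\pi(Y-r)/\ell)}.$$
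This bounds the weight on the bottom side and proves (16).

**Step 3: An estimate for one level.** Put $\kappa=\Lambda(R)+4$. Since $\Lambda(R)\ge L/\pi$, we have $\kappa\ge4$ and $\kappa\ge(1+L)/\pi$. Hence
$$\sqrt\kappa\,e^{\pi\kappa/2}=e^{2\pi}R\sqrt{\frac{\kappa}{1+L}}\ge200R.\tag{17}$$
We claim that, whenever $0<s\le w\le Rs$ and $0<p\le s/2$,
$$J((\kappa+1)s)\le(\kappa+2)I(s)-\frac\kappa2A(s,w)+\frac\kappa{4R}A(p,s)+3Q(w/2)+\frac1RQ(s/2).\tag{18}$$
The two terms containing $A$ will cancel when the levels are summed.

Replacing $u$ by $u/s$, we may assume $s=1$. We have $J(\kappa+1)\le\int_\kappa^{\kappa+1}J(k)\,dk$. We estimate the contributions of $\xi>1$ and $0<\xi<1$ to this integral separately.

*The region $\xi>1$.* The Poisson inequality in this half-plane gives
$$\int_1^{1+w}V(\xi+jk)\,d\xi\le\int_0^\infty\big[g(\eta-k)+g(\eta+k)\big]V(1+j\eta)\,d\eta,$$
where
$$g(d)=\frac1{2\pi}\log\left(1+\frac{w^2}{d^2}\right)\le\frac1\pi\log\left(1+\frac w{|d|}\right).$$
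Let $D(\eta)$ be the integral of the bracket over $k\in[\kappa,\kappa+1]$. As $w\ge1$, the integral of $g$ over any unit interval is at most $\int_{-1/2}^{1/2}g\le\frac1\pi\log(3ew)$. Consequently, for $\eta\ge0$,
$$D(\eta)\le\frac1\pi\log\big(9w(1+w/\kappa)\big)\le\kappa,\tag{19}$$
where the last inequality follows from $w\le R$ and (17).

For $\eta\ge w$ we have the stronger bound $D(\eta)\le\kappa/2$. If $w\le2\kappa+2$, the middle expression in (19) is at most $\frac1\pi\log(80\kappa)\le\kappa/2$. If $w>2\kappa+2$, then $\eta\pm k\ge w/2$, so $D(\eta)\le\frac1\pi\log5$.

Using (15) for $\xi>1+w$, we conclude that
$$\int_\kappa^{\kappa+1}\!\!\int_1^\infty V\,d\xi\,d\eta\le\kappa I(1)-\frac\kappa2A(1,w)+3Q(w/2).\tag{20}$$

*The region $0<\xi<1$.* Put
$$m(\eta)=\int_0^1V(\xi+j\eta)\,d\xi,\qquad\lambda=1+\frac{\log\kappa}\pi,\qquad\varepsilon=\frac1{\sinh(\pi(\kappa-\lambda-1)/2)}.$$
The argument of $\sinh$ is at least $\pi-\log2$. Thus $\varepsilon\le1$ and, by (17),
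$$\varepsilon\le50\sqrt\kappa\,e^{-\pi\kappa/2}\le\frac\kappa{4R}.$$
Apply (16) to the interval $(-1,1)$ with $Y=\kappa$, and average over $r\in[\lambda,\lambda+1]$. This gives
$$\int_\kappa^{\kappa+1}m\le I(1)+\varepsilon\int_\lambda^{\lambda+1}m.$$
Next apply (16) to $(-p,p)$ and to $(p,1)$, with $Y=\lambda$ and $r=1$. Both widths are at most one, and $2\sinh(\pi(\lambda-1))=\kappa-1/\kappa$. Since $m(1)\le3Q(1/2)$ by (15),
$$\int_\lambda^{\lambda+1}m\le I(1)+A(p,1)+\frac{m(1)}{\kappa-1/\kappa}\le I(1)+A(p,1)+\frac4\kappa Q(1/2).$$
Combining these estimates gives
$$\int_\kappa^{\kappa+1}m\le2I(1)+\frac\kappa{4R}A(p,1)+\frac1RQ(1/2).$$
Adding (20) proves (18).

**Step 4: Summation over the levels.** For $w>0$, let $s(w)=\inf\{x\ge0:h(x)\ge w\}$. Since $h$ is odd, nondecreasing and in the sector $[1,R]$,
$$\frac wR\le s(w)\le w,\qquad\Psi(x)=\int_0^\infty(|x|-s(w))_+\,dw.$$
By (13),
$$\int_0^\infty I(s(w))\,dw=\int\Psi(u)\,dt,\qquad\int_0^\infty J(Ks(w))\,dw=K\int\Psi(v/K)\,dt.$$
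Put $\mathcal A(w)=A(s(w),w)$. This function is integrable, because $0\le\mathcal A(w)\le I(s(w))$.

Apply (18) with $s=s(w)$ and $p=s(w')$, where $w'=w/(2R)$. This is allowed since $p\le w'\le s(w)/2$. The same inequalities give $A(p,s)\le\mathcal A(w')$ and $Q(s/2)\le Q(w')$. Now integrate over $w>0$. The terms containing $\mathcal A$ contribute
$$-\frac\kappa2\int_0^\infty\mathcal A(w)\,dw+\frac\kappa{4R}\int_0^\infty\mathcal A\left(\frac w{2R}\right)dw=0.$$
By (14), the terms containing $Q$ contribute $12\|u\|_2^2+4\|u\|_2^2$. This is at most $32\int\Psi(u)\,dt$, because $\Psi(x)\ge x^2/2$. Since $K=\kappa+34$ and $J$ is nonincreasing,
$$K\int\Psi(v/K)\,dt\le(\kappa+34)\int\Psi(u)\,dt,$$
which is (7).

Finally, $h(x)$ is a subgradient of the convex function $\Psi$ at $x$, including at the jumps of $h$. For every $u\in\mathcal L_2$, therefore,
$$\Psi(\pm v/K)\ge\Psi(u)+h(u)(\pm v/K-u).$$
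Integrating and using (7) gives $|\langle\boldsymbol Hu,h(u)\rangle|\le K\langle u,h(u)\rangle$. This proves the upper bound in (6).

**Step 5: The lower bound for the quantizer.** Since $T(q_R)\ge0$, we may assume that $R$ is large. Put $\delta=1/L$ and, for $k\ge0$,
$$\sigma_k=1_{(0,R^{-k})}-1_{(-\delta R^{-k},0)},\qquad e_k=\sigma_k-\sigma_{k+1}.$$
The $e_k$ take values in $\{0,\pm1\}$ and have disjoint supports, and $\|e_k\|_2^2=(1+\delta)(1-1/R)R^{-k}$.

Let $x_k=R^{\lfloor k/2\rfloor}$ and $w_k=R^{\lceil k/2\rceil}$. Choose signs $\epsilon_k$ with $\epsilon_k\epsilon_{k+1}=(-1)^k$, and set
$$u=\sum_{k=0}^n\epsilon_kx_ke_k,\qquad y=\sum_{k=0}^n\epsilon_kw_ke_k.$$
For even $k$ we have $w_k=q_R(x_k)$. For odd $k$, the number $w_k$ is the right limit of $q_R$ at $x_k$. Thus $(u,y)$ is an $\mathcal L_2$ limit of input-output pairs of $q_R$, and $T(q_R)\ge|\langle\boldsymbol Hu,y\rangle|/\langle u,y\rangle$. Since $x_kw_k=R^k$,
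$$\langle u,y\rangle=(n+1)(1+\delta)(1-1/R).\tag{21}$$

On the support of $\sigma_1$,
$$\pi(\boldsymbol H\sigma_0)(t)=\log\frac{t^2}{(1-t)(t+\delta)}=2\log|t|+\log L+O(1).$$
Hence $\beta_d=\langle\boldsymbol H\sigma_0,\sigma_d\rangle$ satisfies $\beta_0=0$ and, uniformly in $d\ge1$,
$$\pi\beta_d=-R^{-d}\big[(1-\delta)(2dL-\log L)+O(1)\big].$$
By dilation, $\langle\boldsymbol He_k,e_{k+d}\rangle=R^{-k}c_d$ for $d\ge1$, where
$$c_d=\beta_d-\beta_{d+1}-\frac{\beta_{d-1}-\beta_d}R.$$
It follows that $c_d=O(dLR^{-d})$ and $Rc_1=-\Lambda(R)+O(1)$.

Skew-adjointness gives
$$\langle\boldsymbol Hu,y\rangle=\sum_{0\le k<l\le n}\epsilon_k\epsilon_l(x_kw_l-x_lw_k)R^{-k}c_{l-k}.$$
With $d=l-k$, the factor $(x_kw_l-x_lw_k)R^{-k}$ vanishes for even $d$ and equals $(-1)^k(R-1)R^{(d-1)/2}$ for odd $d$. Each of the $n$ terms with $d=1$ therefore equals $(R-1)c_1$. For fixed $k$, the remaining terms total
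$$O\Big(\sum_{d\ge3}dLR^{(1-d)/2}\Big)=O(L/R).$$
Divide by (21) and let $n\to\infty$. Since $\delta\Lambda(R)\le1$,
$$T(q_R)\ge\frac{R|c_1|}{1+\delta}-O(L/R)\ge\Lambda(R)-O(1).\qquad∎$$

### Proof of Theorem 3

Normalize $a=1$, and let $y=h(u)$ with $h\in\mathcal S$. The signals $\tilde u=Ru-y$ and $\tilde y=y-u$ are odd nondecreasing functions of $u$, so they are aligned. Direct expansion gives $\langle\tilde u,\boldsymbol H\tilde y\rangle=(R-1)\langle u,\boldsymbol Hy\rangle$ and
$$(R-1)\langle u,y\rangle=\frac{(R+1)\langle\tilde u,\tilde y\rangle+\|\tilde u\|_2^2+R\|\tilde y\|_2^2}{R-1}\ge\langle\tilde u,\tilde y\rangle+\frac{\|\tilde u\|_2\|\tilde y\|_2}{\tau(R)}.$$
Let $\kappa$ be the right side of (8). Then $\frac{8\sqrt2}\pi e^{-\pi\kappa/4}=\kappa/\tau(R)$, so (3) applied to $(\tilde u,\tilde y)$ proves (8). The expansion $W(x)=\log x-\log\log x+O(1)$ gives $\kappa=\frac2\pi(L-2\log L)+O(1)$.

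For the lower bound, let $R$ be large, $M=R/L$ and $r=L^2/R$. With $\chi,\psi$ as in (12), take $u=\psi+M\chi$. Then $y=s_R(u)=R\psi+(M+R-1)\chi$, and
$$\langle u,y\rangle\le2R+2rM(M+R)=2R(L+2),$$
$$|\langle u,\boldsymbol Hy\rangle|=(M-1)(R-1)|\langle\chi,\boldsymbol H\psi\rangle|.$$
By (12),
$$T(s_R)\ge\frac2\pi(L-2\log L)\,\frac{r(M-1)(R-1)}{R(L+2)}.$$
The last fraction is $1-O(1/L)$. Since $T(s_R)\le T_{\mathcal S}(R)\le\kappa$, all three quantities have the stated expansion. ∎

### Proof of Corollary 1

The first assertion follows from (2) and Proposition 1, because $\tau$ is increasing and $\tau(\cot^2(\gamma/2))=\cot\gamma$.

By Theorems 2 and 3, the worst-case tangents for large $R$ are $\frac2\pi(L-c\log L)+O(1)$, with $c=1/2$ for $\mathcal M$ and $c=2$ for $\mathcal S$. They are nondecreasing in $R$, and $\cot\gamma=1/\gamma+O(\gamma)$. Hence they cross $\cot\gamma$ at
$$L=\frac\pi{2\gamma}+c\log\frac1\gamma+O(1).$$
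Exponentiating gives the result. ∎

### Proof of Proposition 2

By continuity, (10) holds at $\omega=0$. The matrix $\Theta(0)$ is real, so $F_0(z)$ is a real linear combination of $1$, $\operatorname{Re}z$ and $|z|^2$. On the circle with diameter $[a,b]$, we have $|z|^2=(a+b)\operatorname{Re}z-ab$. There $F_0$ is an affine function of $\operatorname{Re}z$ that is nonnegative at both endpoints, and hence on the whole circle. By (10), $\kappa\ge\operatorname{Im}z/\operatorname{Re}z$ on the circle. The maximum of this quotient is $\tau(R)$. ∎
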